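# Exact Hölder exponents for monotone affine variational inequalities with second-order cone constraints under strict complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider monotone affine variational inequalities with second-order cone constraints that satisfy Slater's condition and have a strictly complementary solution. We ask which numbers occur as the best local Hölder exponent of the projection residual. If the constraint matrix has full row rank and at most $p\ge1$ cones are nonpolyhedral, these numbers are exactly the fractions in $[1/2,1]$ with numerator at most $2^{p-1}$. Without the rank assumption, four cones already produce every rational number in $[1/2,1]$, and no other number occurs. All the examples have skew-symmetric matrices.

*Keywords:* Hölder error bound; Variational inequality; Second-order cone; Strict complementarity

## 1. Introduction

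The exponent of an error bound governs what can be proved about the speed of an algorithm. For affine variational inequalities (AVIs) over polyhedra, Luo and Tseng [10] showed that the projection residual always gives a local Lipschitz bound. They used this to prove linear convergence of matrix splitting methods.

Guo, Zhang and Ren [6] studied AVIs with second-order cone (SOC) constraints: find $x^*\in X$ such that
$$\langle x-x^*,Mx^*+q\rangle\ge0\quad\forall x\in X,\qquad X=\{x\mid y(x):=Ax-b\in Q\},\tag{1}$$
where $Q=\prod_iQ_{m_i+1}$ is a product of second-order cones. They showed that Lipschitz bounds can fail and gave a sufficient condition for them. For $A$ of full row rank, they used [7] to obtain a Hölder bound whose exponent depends on the problem dimensions. Further sufficient conditions for Lipschitz bounds are given in [16].

Sharper results are available under convexity. Conic inclusions of singularity degree $d$ have exponent $2^{-d}$ [9,14], although this can be pessimistic for individual problems [12]. Other cones lead to other sharp exponents [8]. In convex minimization, strict complementarity is a standard route to Lipschitz bounds [17]. For optimality systems, a strictly complementary solution gives the exponent $1/2$ [11,14], and Lipschitz bounds for the KKT residual can fail even for convex programs [5]. To our knowledge, the possible exponents between $1/2$ and $1$ have not been determined.

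Let $X^*$ be the solution set of (1), and let $r(x)=\|x-[x-Mx-q]_X\|$, where $[\cdot]_X$ is the projection onto $X$. For $x^*\in X^*$, let $\alpha(x^*)$ be the supremum of all $\alpha\in(0,1]$ such that, for some $C$,
$$\mathbf d(x,X^*)\le C\,r(x)^\alpha\quad\text{for all $x$ near }x^*.\tag{2}$$
Call a factor of $Q$ *curved* if $m_i\ge2$. Since $Q_2$ is isometric to $\mathbb R_+^2$, we may take all other factors to be half-lines. Their number is unrestricted. We work under the following assumption.

**(H)** The matrix $M+M^T$ is positive semidefinite, $y(x)\in\operatorname{int}Q$ for some $x$, and the KKT system
$$Mx+q=A^T\lambda,\qquad y(x)\in Q,\quad\lambda\in Q,\quad\langle y(x),\lambda\rangle=0\tag{3}$$
has a solution $(x^\circ,\lambda^\circ)$ with $y(x^\circ)+\lambda^\circ\in\operatorname{int}Q$.

The point $x^*$ in (2) may differ from $x^\circ$. We prove two results under (H).

* For general $A$, the possible values of $\alpha(x^*)$ are the rational numbers in $[1/2,1]$. Four cones suffice for each of them (Theorem 3.4).
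* For $A$ of full row rank and at most $p\ge1$ curved cones, the possible values are the fractions in $[1/2,1]$ with numerator at most $2^{p-1}$ (Theorem 4.3).

Thus, on this class, the Hölder bound of [6] holds with exponent $1/2$ and with no larger exponent in general. The inequality $\alpha(x^*)\ge1/2$ follows by Sturm's argument and is included for completeness. What is new is the description of the two sets of exponents, and the role that the rank assumption of [6] plays in it.

Section 2 constructs two families of examples. Section 3 treats general $A$, and Section 4 treats the full row rank case. Section 5 concludes.

## 2. Two examples with prescribed exponents

Let $0\le j<n$ be integers and put $\kappa=j/n$. The number
$$\frac1{2-\kappa}=\frac n{2n-j}$$
runs through all rationals in $[1/2,1)$. Its numerator in lowest terms is $n$ when $j$ and $n$ are coprime. Both examples will turn out to have this exponent. Recall that $(f+g,f-g,2u)\in Q_3$ if and only if $f,g\ge0$ and $fg\ge u^2$.

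**Example 2.1 (four cones).** Let $n\ge2$. The variable is $x=(\pi,\zeta,u)\in\mathbb R^{2n+3}$, where
$$\pi=(\xi_1,\dots,\xi_{n-1},\rho_1,\rho_2),\qquad\zeta=(\rho,v),\qquad v=(v_0,\dots,v_{n-1}).$$
Put $\xi_0=1$, $\xi=(\xi_0,\dots,\xi_{n-1})$ and $T\xi=(\xi_1,\dots,\xi_{n-1},0)$. The constraints are
$$y^1=(\rho_1,-\xi)\in Q_{n+1},\qquad y^2=(\rho_2,-\xi-T\xi)\in Q_{n+1},$$
$$\zeta\in Q_{n+1},\qquad(\xi_j+v_j,\ \xi_j-v_j,\ 2u)\in Q_3 .$$
Write $Y(\pi)=y^1+y^2=D\pi+Y_0$, and define
$$Mx+q=(-D^T\zeta,\ Y(\pi),\ 0).$$
Then $M$ is skew-symmetric. Slater's condition holds: take $\xi_j,v_j>0$, $u=0$ and $\rho,\rho_1,\rho_2$ large.

Let $P=\{\pi\mid y^1,y^2\in Q_{n+1},\ \xi_j\ge0\}$. Fix $\pi^\circ\in P$ with $y^1,y^2$ interior and $\xi_j>0$. For $z=(\pi,\zeta,u)$ and $s=(\pi',0,0)$ we have
$$\langle Mz+q,z-s\rangle=\langle\zeta,Y(\pi')\rangle.\tag{4}$$
Taking $\pi'=\pi^\circ$ shows that every solution has $\zeta=0$, and hence $u=0$. Conversely, $(\pi,0,0)$ solves (1) for each $\pi\in P$, because $Y(\pi)\in Q_{n+1}$. Therefore $X^*=P\times\{0\}\times\{0\}$.

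Let $e$ be the unit vector of the coordinate $v_j$ of $\zeta$. For small $\theta>0$, the multipliers
$$0,\qquad 0,\qquad Y(\pi^\circ)-2\theta e,\qquad\theta(1,-1,0)$$
are strictly complementary at $(\pi^\circ,0,0)$. So (H) holds. Let $x^*$ be the solution with $\xi_1=\dots=\xi_{n-1}=0$ and $\rho_1=\rho_2=1$.

The idea is that $Y(\pi)$ is close to the boundary of the cone only if $\xi$ and $\xi+T\xi$ are nearly parallel. This forces $\xi$ to be close to the curve $(1,t,\dots,t^{n-1})$.

The second example uses mediated sets, which go back to Reznick [13]. We need the following result of Wang [15, Theorem 18 and Corollary 21]. *If $0<j<n$ are coprime, there is a set $W\subset(0,1)$ of $\lceil\log_2n\rceil$ points, containing $j/n$, such that each $\omega\in W$ is the midpoint of two points $\omega^-<\omega^+$ of $W\cup\{0,1\}$.*

**Example 2.2 (full row rank).** Let $j,n$ be coprime. Take $W$ as above, or $W=\emptyset$ if $(j,n)=(0,1)$. Let $y\in Q$ consist of a scalar $c\ge0$ and the blocks
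$$y_*=(a+a',a-a',2u)\in Q_3,\qquad y_\omega=(\gamma_\omega^-+\gamma_\omega^+,\ \gamma_\omega^--\gamma_\omega^+,\ 2\gamma_\omega)\in Q_3\quad(\omega\in W).$$
Put $\gamma_0=1$ and $\gamma_1=c$. Write the linear equations
$$a=\gamma_\kappa,\qquad\gamma_\omega^\pm=\gamma_{\omega^\pm}\quad(\omega\in W)$$
as $Gy=g$. With $e'=(1,-1,0)$, let $M_0y$ have the entry $ce'$ in the block $y_*$, the entry $-\langle e',y_*\rangle$ in the position of $c$, and zeros elsewhere. The variable is $x=(y,\nu)$ with $\nu$ free, and
$$A=(I\ \ 0),\qquad b=0,\qquad Mx+q=(M_0y-G^T\nu,\ Gy-g).$$
Then $M$ is skew-symmetric, $A$ has full row rank, and there are $1+\lceil\log_2n\rceil$ curved cones.

For $c>0$, let $x(c)$ be the point satisfying $Gy=g$ with
$$\gamma_\omega=c^\omega\exp(\omega^2-\omega),\qquad a'=u=0,\qquad\nu=0.$$
Each $y_\omega$ is interior, since $\omega^2-\omega$ is strictly convex. Thus $x(c)$ satisfies (3) with $\lambda=M_0y$, and this pair is strictly complementary. So (H) holds. Let $x^*=\lim_{c\downarrow0}x(c)$.

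## 3. Hölder exponents without a rank assumption

### 3.1. Preliminary

Assume (H). Call $(z,h)$ a *perturbed solution* if $z\in X$ and $\langle Mz+q-h,x-z\rangle\ge0$ for all $x\in X$.

**Lemma 3.1.** *Every perturbed solution satisfies $r(z)\le\|h\|$. If $\alpha\in(0,1]$ and $\mathbf d(z,X^*)=O(\|h\|^\alpha)$ for all perturbed solutions near $(x^*,0)$, then (2) holds.*

**Proof.** The first claim follows from $z=[z-Mz-q+h]_X$ and nonexpansiveness of the projection. For the second, given $x$, put $z=[x-Mx-q]_X$. Then $(z,(I-M)(x-z))$ is a perturbed solution and $\|x-z\|=r(x)$. □

The next lemma is a form of the Brøndsted–Rockafellar property of monotone operators [4].

**Lemma 3.2.** *Let $z\in X$, $\eta\ge0$ and $\mathbf d(z,X^*)\ge\delta>0$. Suppose that $\langle Mz+q-h,x-z\rangle\ge-\eta$ for all $x\in X$. Then there is a point $\hat z$ with*
$$\|\hat z-z\|\le\delta/2,\qquad\mathbf d(\hat z,X^*)\ge\delta/2,\qquad r(\hat z)\le\|h\|+2\eta/\delta .$$

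**Proof.** If $\eta=0$, take $\hat z=z$. Otherwise put $\beta=4\eta/\delta^2$. Let $\hat z$ solve the strongly monotone variational inequality on $X$ with the map $x\mapsto Mx+q-h+\beta(x-z)$. Test it at $z$ and add the hypothesis at $x=\hat z$. This gives $\beta\|\hat z-z\|^2\le\eta$, so $\|\hat z-z\|\le\delta/2$. Now apply Lemma 3.1 to the perturbed solution $(\hat z,h-\beta(\hat z-z))$. □

Put $y^\circ=y(x^\circ)$. By strict complementarity, the blocks split into three classes:

* $\mathcal B$: $y_i^\circ$ is interior and $\lambda_i^\circ=0$;
* $\mathcal N$: $\lambda_i^\circ$ is interior and $y_i^\circ=0$;
* $\mathcal R$: the block is curved, and $y_i^\circ$ and $\lambda_i^\circ$ are positive multiples of $e_i=(1,\bar e_i)$ and $e_i'=(1,-\bar e_i)$ respectively, where $\|\bar e_i\|=1$.

For $i\in\mathcal R$ we use the coordinates
$$y_i=a_ie_i+a_i'e_i'+(0,2u_i),\qquad\lambda_i=c_i'e_i+c_ie_i'+(0,2w_i),\qquad u_i,w_i\perp\bar e_i .$$
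The cone constraints say that $a_i,a_i',c_i,c_i'\ge0$, $a_ia_i'\ge\|u_i\|^2$ and $c_ic_i'\ge\|w_i\|^2$. Moreover,
$$\langle y_i,\lambda_i\rangle=2a_ic_i'+2a_i'c_i+4\langle u_i,w_i\rangle.\tag{5}$$

By Slater's condition, each perturbed solution has a multiplier $\lambda\in Q$ with $Mz+q-h=A^T\lambda$ and $\langle\lambda,y(z)\rangle=0$. These multipliers are bounded when $(z,h)$ is bounded. Subtracting the equation of any solution $(s,\lambda^s)$ of (3) gives
$$\langle M(z-s),z-s\rangle+\langle\lambda,y(s)\rangle+\langle\lambda^s,y(z)\rangle=\langle h,z-s\rangle.\tag{6}$$
All three terms on the left are nonnegative.

Let $E$ be the affine space of pairs $(x,\lambda)$, with $y=y(x)$, that satisfy
$$Mx+q=A^T\lambda,\qquad(M+M^T)(x-x^\circ)=0,\qquad\lambda_{\mathcal B}=0,\qquad y_{\mathcal N}=0,$$
$$a_i'=c_i'=0,\qquad u_i=w_i=0\qquad(i\in\mathcal R).$$
Apply (6) with $h=0$ and $s=x^\circ$. It follows that the solutions of (3) are exactly the points of $E$ with
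$$y_i\in Q_{m_i+1}\ (i\in\mathcal B),\qquad\lambda_i\in Q_{m_i+1}\ (i\in\mathcal N),\qquad a_i\ge0,\ c_i\ge0\ (i\in\mathcal R).\tag{7}$$
In particular, $X^*$ is convex.

**Lemma 3.3.** *On any bounded set of pairs $(z,\lambda)$ with $y(z),\lambda\in Q$, we have $\mathbf d(z,X^*)\le C\,\mathbf d((z,\lambda),E)$.*

**Proof.** Put $\varrho=\mathbf d((z,\lambda),E)$. The projection of $(z,\lambda)$ onto $E$ violates (7) by $O(\varrho)$, while $(x^\circ,\lambda^\circ)$ satisfies (7) strictly. Hence a convex combination of these two points, with weight $O(\varrho)$ on the second, solves (3). □

### 3.2. Every rational exponent in $[1/2,1]$ occurs

We use standard facts on semialgebraic sets [3]. In particular, semialgebraic selections exist, and semialgebraic germs of one variable have Puiseux expansions.

**Theorem 3.4.** *Under (H), the supremum $\alpha(x^*)$ is attained and is a rational number in $[1/2,1]$. Conversely, every such number equals $\alpha(x^*)$ for a problem that satisfies (H) and has four cones and a skew-symmetric $M$. Specifically, $\alpha(x^*)=1/(2-\kappa)$ in Example 2.1.*

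**Proof.** *Step 1: the range of $\alpha(x^*)$.* Let $(z,h)$ be a perturbed solution near $(x^*,0)$, and put $\varepsilon=\|h\|$. By (6) with $s=x^\circ$, the quantities $\lambda_{\mathcal B}$, $y_{\mathcal N}$, $a_i'$, $c_i'$ are $O(\varepsilon)$. The quantities $u_i$, $w_i$ and $(M+M^T)(z-x^\circ)$ are $O(\varepsilon^{1/2})$. Thus $\mathbf d((z,\lambda),E)=O(\varepsilon^{1/2})$, and Lemmas 3.1 and 3.3 give $\alpha(x^*)\ge1/2$.

The function
$$\varphi_R(t)=\max\{\mathbf d(x,X^*)\mid\|x-x^*\|\le R,\ r(x)\le t\}$$
is semialgebraic in $(R,t)$. For fixed $R$, it either vanishes near $t=0$ or has a rational leading exponent in $t$. Its graph lies on an algebraic curve whose degree is bounded independently of $R$, so only finitely many exponents occur. The exponent is monotone in $R$, hence constant for small $R$. Therefore $\alpha(x^*)$ is rational and attained.

*Step 2: in Example 2.1, (2) holds with $\alpha=1/(2-\kappa)$.* Let $(z,h)$ be a perturbed solution near $(x^*,0)$, with $z=(\pi,\zeta,u)$ and $\varepsilon=\|h\|$. Since $\pi\in P$, we have $\delta:=\mathbf d(z,X^*)=\|(\zeta,u)\|$. Applying (4) with $\pi'=\pi^\circ$ and with $\pi'=\pi$ gives
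$$\rho=O(\varepsilon),\qquad\langle\zeta,y^1\rangle+\langle\zeta,y^2\rangle\le\varepsilon\delta.\tag{8}$$
If $\rho=0$, then $\delta=0$. Otherwise put $\hat v=v/\rho$ and $\theta=\min\{1,(\varepsilon\delta/\rho)^{1/2}\}$.

Since $\|\hat v\|\le1$, every $(\rho',-f)\in Q_{n+1}$ with $f\ne0$ satisfies
$$\rho'-\langle\hat v,f\rangle\ge\tfrac12\|f\|\,\big\|\hat v-f/\|f\|\big\|^2 .$$
Near $x^*$, both $\xi$ and $\xi+T\xi$ have norm close to $1$. So (8) shows that $\hat v$ is within $O(\theta)$ of the normalizations of both vectors. Consequently $T\xi=t\xi+O(\theta)$ for some bounded scalar $t$.

Reading this coordinate by coordinate gives $\xi_i=t^i+O(\theta)$ for $i<n$, and $t^n=O(\theta)$. Hence $\xi_j$ and $\hat v_j$ are both $O(\theta^\kappa)$, and
$$u^2\le\xi_jv_j=O(\rho\theta^{2\kappa})=O\big(\rho^{1-\kappa}(\varepsilon\delta)^\kappa\big)=O(\varepsilon\delta^\kappa).$$
Thus $\delta^2=O(\varepsilon^2+\varepsilon\delta^\kappa)$, which gives $\delta=O(\varepsilon^{1/(2-\kappa)})$. Lemma 3.1 now applies.

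*Step 3: no larger exponent works.* For $t\downarrow0$, put $\delta=t^{2n}$ and $\varepsilon=\delta^{2-\kappa}=t^{4n-2j}$. Define $z\in X$ by
$$\xi=(1,t,\dots,t^{n-1}),\quad\rho_1=\|\xi\|,\quad\rho_2=\|\xi+T\xi\|,\quad\zeta=\varepsilon(\|\xi\|,\xi),\quad u=\delta .$$
The last constraint holds because $\xi_jv_j=u^2$. We have $z\to x^*$ and $\mathbf d(z,X^*)\ge\delta$.

Since $\xi+T\xi=(1+t)\xi+O(t^n)$, the angle between $\xi$ and $\xi+T\xi$ is $O(t^n)$. Therefore
$$\eta:=\langle\zeta,Y(\pi)\rangle=\varepsilon\big(\|\xi\|\,\|\xi+T\xi\|-\langle\xi,\xi+T\xi\rangle\big)=O(\varepsilon\delta).$$
Take $h=(-D^T\zeta,0,0)=O(\varepsilon)$. Then $Mz+q-h=(0,Y(\pi),0)$, so the hypothesis of Lemma 3.2 holds with this $\eta$. We obtain points $\hat z\to x^*$ with $\mathbf d(\hat z,X^*)\ge\delta/2$ and $r(\hat z)=O(\delta^{2-\kappa})$. Hence $\alpha(x^*)\le1/(2-\kappa)$.

Finally, the value $1$ is attained by $M=0$, $q=0$ and $X=Q$. □

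## 4. Hölder exponents under full row rank

### 4.1. A formula for the exponent

Assume (H), and let $A$ have full row rank. The multiplier of $s\in X^*$ is then given by the affine map
$$\lambda(s)=(AA^T)^{-1}A(Ms+q).$$
So (7) describes $X^*$, inside an affine space, by constraints $g_l(s)\in K_l$. Each $g_l$ is affine, and each $K_l$ is a half-line or a curved cone. The curved ones come from $\mathcal B\cup\mathcal N$.

Define the *margin*
$$\sigma(s)=\min_l\big(g_{l0}(s)-\|\bar g_l(s)\|\big),\qquad g_l=(g_{l0},\bar g_l),$$
where $\bar g_l$ is absent for a half-line. The margin is concave and nonnegative on $X^*$, and $\sigma(x^\circ)>0$.

Let $L$ be the space of directions $(\chi,\mu)$ that satisfy the homogeneous equations of $E$, except for $u_i=w_i=0$. The *support* of such a direction is the pair
$$I=\{i\in\mathcal R\mid u_i(A\chi)\ne0\},\qquad J=\{i\in\mathcal R\mid w_i(\mu)\ne0\}.$$
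Call a support *critical at $x^*$* if $I\cup J\neq\emptyset$, $c_i(x^*)=0$ for $i\in I$, and $a_i(x^*)=0$ for $i\in J$. For a critical support and $\tau>0$, put
$$S_\tau=\{s\in X^*\mid\|s-x^*\|\le1,\ \ c_i(s)\le\tau a_i(s)\ (i\in I),\ \ a_i(s)\le\tau c_i(s)\ (i\in J)\},$$
$$\Delta(\tau)=\max_{s\in S_\tau}\sigma(s).$$
The set $S_\tau$ is compact and convex, and it contains $x^*$.

Let $k(I,J)$ be the leading exponent of the semialgebraic function $\Delta$ at $0$, with $k(I,J)=\infty$ if $\Delta$ vanishes near $0$. Since $\Delta(\tau)=O(\tau)$, we have $k(I,J)\ge1$. If $k(I,J)<\infty$, then $I\cap J=\emptyset$, because an index in $I\cap J$ forces $a_i=c_i=0$ on $S_\tau$ for $\tau<1$.

**Proposition 4.1.** *Assume (H) and full row rank. Let $k$ be the minimum of $k(I,J)$ over the supports critical at $x^*$, with $k=\infty$ if there are none. Then $\alpha(x^*)=k/(k+1)$, read as $1$ when $k=\infty$.*

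**Proof.** *The bound holds.* Suppose that (2) fails for $\alpha=k/(k+1)$. By Lemma 3.1, there is a sequence of perturbed solutions $(z,h)\to(x^*,0)$, with multipliers $\lambda$, such that $\delta/\varepsilon^\alpha\to\infty$. Here $\delta=\mathbf d(z,X^*)$ and $\varepsilon=\|h\|$. In particular, $\tau:=\varepsilon/\delta\to0$.

Put $s=(1-\delta)[z]_{X^*}+\delta x^\circ$. Then $\sigma(s)\ge\delta\sigma(x^\circ)$. Also $z-s=O(\delta)$ and, by full row rank, $\lambda-\lambda(s)=O(\delta)$. So each term of (6) is $O(\varepsilon\delta)$. This gives
$$a_i'\,c_i(s)=O(\varepsilon\delta),\qquad c_i'\,a_i(s)=O(\varepsilon\delta)\qquad(i\in\mathcal R).\tag{9}$$
It also shows that $\lambda_{\mathcal B}$, $y_{\mathcal N}(z)$, $a_i'$, $c_i'$ are $O(\varepsilon)$, and that $(M+M^T)(z-s)=o(\delta)$.

Along a subsequence, $(z-s,\lambda-\lambda(s))/\delta$ therefore converges to a direction in $L$. By Lemma 3.3 this direction is not parallel to $E$, so its support satisfies $I\cup J\ne\emptyset$.

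Let $i\in I$. Then $\|u_i\|$ has exact order $\delta$, and $a_i\le a_i(s)+O(\delta)=O(a_i(s))$. Combining $\|u_i\|^2\le a_ia_i'$ with (9) gives $c_i(s)\le C\tau a_i(s)$. In the same way, $a_i(s)\le C\tau c_i(s)$ for $i\in J$.

Since $s\to x^*$, the support is critical, and eventually $s\in S_{C\tau}$. Hence $\delta\sigma(x^\circ)\le\Delta(C\tau)$. This is impossible if $k=\infty$. Otherwise it gives $\delta=O(\tau^k)$, that is, $\delta=O(\varepsilon^\alpha)$, which is again a contradiction.

*The bound is sharp.* Suppose $k=k(I,J)<\infty$, and let $(\chi,\mu)\in L$ have support $(I,J)$. Fix a neighborhood $V$ of $x^*$. Shrink a maximizer of $\sigma$ on $S_\tau$ towards $x^*$ by a small fixed factor. This gives $s\in S_\tau$, in a fixed compact subset of $\operatorname{int}V$, with $\sigma(s)\ge\delta$, where $\delta$ has exact order $\tau^k$.

For a small $\theta>0$ independent of $\tau$, put
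$$y=y(s)+\theta\delta A\chi,\qquad\lambda=\lambda(s)+\theta\delta\mu .$$
These vectors satisfy (7), and their coordinates $a_i,c_i$ are within a factor of two of $a_i(s),c_i(s)$. Now reset
$$a_i'=\|u_i\|^2/a_i\quad(i\in I),\qquad c_i'=\|w_i\|^2/c_i\quad(i\in J).$$
Then $y,\lambda\in Q$. For $i\in I$, the inequalities $\delta\le c_i(s)\le\tau a_i(s)$ give $a_i'=O(\delta\tau)$ and $a_i'c_i=O(\delta^2\tau)$. The symmetric estimates hold for $i\in J$. Since $I\cap J=\emptyset$, formula (5) gives $\eta:=\langle y,\lambda\rangle=O(\delta^2\tau)$.

By full row rank, $y=y(z)$ for some $z=s+\theta\delta\chi+O(\delta\tau)$. Then $h:=Mz+q-A^T\lambda=O(\delta\tau)$, and
$$\langle Mz+q-h,x-z\rangle=\langle\lambda,y(x)-y\rangle\ge-\eta\qquad(x\in X).$$
The affine maps $u_i(y(\cdot))$ and $w_i(\lambda(\cdot))$ vanish on $X^*$, and at least one of them has exact order $\delta$ at $z$. So $\mathbf d(z,X^*)$ is at least a constant multiple of $\delta$.

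Lemma 3.2 now gives points of $V$ whose distance from $X^*$ has exact order $\delta$ and whose residual is $O(\delta\tau)=O(\delta^{1+1/k})$. Hence $\alpha(x^*)\le k/(k+1)$. □

### 4.2. The set of exponents

The next proof tracks orders of Puiseux series, as is done for tropical spectrahedra [1]. Its last step adapts the determinant estimate of [15, Theorem 11].

**Lemma 4.2.** *Assume (H) and full row rank, and let $Q$ have at most $p$ curved factors. Then every finite $k(I,J)$ is a fraction with numerator at most $2^{p-1}$.*

**Proof.** Write $k=k(I,J)$. Let $\mathcal C$ be the set of germs at $\tau=0^+$ of bounded semialgebraic curves $s(\tau)\in X^*$ such that
$$c_i(s)=O(\tau a_i(s))\quad(i\in I),\qquad a_i(s)=O(\tau c_i(s))\quad(i\in J).$$
This set is convex and invariant under $\tau\mapsto2\tau$. Write $\operatorname{ord}$ for the leading exponent of a germ. For a nonnegative concave semialgebraic function $\ell$ on $X^*$, put
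$$\operatorname{val}(\ell)=\min_{s\in\mathcal C}\operatorname{ord}\ell(s(\tau)).$$
Shrinking a curve towards $x^*$ and rescaling $\tau$ moves it into $S_\tau$ without increasing $\operatorname{ord}\ell$. So the minimum is attained, by a selection of maximizers of $\ell$ on $S_\tau$. In particular, $\operatorname{val}(\sigma)=k$.

*Step 1: weights.* Consider one constraint $g(s)\in K$. For $e\in K\setminus\{0\}$ we have
$$\operatorname{val}(g_0)\le\operatorname{val}\langle e,g\rangle\le k,$$
with equality on the left if $e$ is interior. The vectors $e$ for which the left inequality is strict form a convex subset of the boundary of $K$. They therefore lie on a single ray, and there are two cases.

(i) There is no such $e$. This includes all half-lines. Give the constraint the *weight* $\omega=\operatorname{val}(g_0)$, and put $\hat g(s)=\lim\tau^{-\omega}g(s(\tau))$.

(ii) There is such a ray. Choose coordinates in which
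$$K=\{(g^-,g^+,g^\perp)\mid g^\pm\ge0,\ g^-g^+\ge\|g^\perp\|^2\}$$
and $g^+$ is the functional given by that ray. The constraint has two *weights*, $\omega^-=\operatorname{val}(g^-)<\omega^+=\operatorname{val}(g^+)$. Put
$$\hat g(s)=\lim\big(\tau^{-\omega^-}g^-,\ \tau^{-\omega^+}g^+,\ \tau^{-(\omega^-+\omega^+)/2}g^\perp\big).$$

In both cases $\{\hat g(s)\mid s\in\mathcal C\}$ is a convex subset of $K$. We claim that it meets $\operatorname{int}K$. This is clear for a half-line. For a curved cone, the set would otherwise lie on one boundary ray.

In case (i), a nonzero $e\in K$ orthogonal to that ray would have $\operatorname{val}\langle e,g\rangle>\omega$, which is excluded. In case (ii), both $\hat g^-$ and $\hat g^+$ take positive values, so their ratio would be a positive constant. But $\tau\mapsto2\tau$ multiplies $\hat g^+/\hat g^-$ by $2^{\omega^+-\omega^-}\ne1$. This proves the claim.

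By averaging, there is one curve $\hat s\in\mathcal C$ with $\hat g_l(\hat s)\in\operatorname{int}K_l$ for every $l$. Along $\hat s$, the order of $\sigma$ equals the largest weight. No curve has a smaller order, so **$k$ is the largest weight**. The curve $\hat s$ also shows that $\operatorname{val}(c_i)\ge1+\operatorname{val}(a_i)$ for $i\in I$, and symmetrically for $i\in J$.

*Step 2: every positive weight has one of the following forms.*

(a) $(\omega^-+\omega^+)/2$ for a constraint of type (ii);

(b) $1+\operatorname{val}(a_i)$ with $i\in I$, or $1+\operatorname{val}(c_i)$ with $i\in J$.

Suppose that a weight $\omega>0$ has neither form. Let $f$ be the coefficient of $\tau^\omega$ in $\hat s$. It is a direction of the affine space containing $X^*$. Choose a rational $\omega'\in(0,\omega)$ such that $[\omega',\omega)$ contains no weight and no number of the form (a) or (b). Put
$$s'=\hat s+\tau^{\omega'}f.$$
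Consider a coordinate of some $g_l$, and compare $\omega$ with the exponent used for that coordinate in $\hat g_l$.

* If the exponent exceeds $\omega$, the coordinate is unchanged, because its expansion along $\hat s$ has no $\tau^\omega$ term.
* If the exponent is smaller than $\omega$, the change does not affect its scaled limit.
* If the exponent equals $\omega$, then either $g^-$ or $g^+$ increases by a positive multiple of $\tau^{\omega'}$, or a constraint of type (i) changes by $\tau^{\omega'}\hat g_l(\hat s)\in K_l$.

All scaled limits of $\hat s$ are interior, so $s'(\tau)\in X^*$ for small $\tau$.

The orders of the $a_i$ and $c_i$ are unchanged, except that those equal to $\omega$ drop to $\omega'$. If $i\in I$ and $\operatorname{val}(c_i)=\omega$, then $1+\operatorname{val}(a_i)<\omega$, and hence $1+\operatorname{val}(a_i)<\omega'$. The same argument applies to $J$. Thus $s'\in\mathcal C$. But a functional of weight $\omega$ has order $\omega'<\omega$ along $s'$, a contradiction.

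*Step 3: counting.* For each distinct positive weight $\omega$, choose one relation
$$2\omega-\omega^--\omega^+=0\qquad\text{or}\qquad\omega-\tilde\omega=1,$$
according to (a) or (b). Here $\omega^\pm$ and $\tilde\omega$ are weights. Let $p_1$ and $p_2$ count the relations of the two kinds.

Those of the first kind use distinct curved blocks of $\mathcal B\cup\mathcal N$. Those of the second kind use distinct blocks of $\mathcal R$. Hence $p_1+p_2\le p$. The largest weight cannot have the form (a), so $p_2\ge1$.

Delete the zero weights, and let $Z$ be the coefficient matrix of this system. It is an integer matrix with diagonal entries $2$ or $1$, nonpositive off-diagonal entries and nonnegative row sums. Every relation involves a strictly smaller weight, so every row leads by a descending chain to a row with positive sum. Thus $Z$ is a nonsingular M-matrix. Its principal minors are positive and at most the products of their diagonal entries [2; 15, Lemma 9].

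Column $l$ of $Z^{-1}$ is nonnegative and attains its maximum in row $l$. Indeed, every other entry is an average of the entries in its relation, with zero weights contributing $0$. A positive maximum therefore propagates down a descending chain until it reaches row $l$. Consequently every entry of $\operatorname{adj}Z$ is at most a principal minor, and so at most $2^{p_1}$.

By Cramer's rule, the integer $k\det Z$ is a sum of $p_2$ such entries. Hence
$$k\det Z\le p_2\,2^{p_1}\le2^{p_1+p_2-1}\le2^{p-1}.\qquad\square$$

**Theorem 4.3.** *Let $p\ge1$. Consider all problems (1) that satisfy (H), have $A$ of full row rank and have at most $p$ curved cones. The set of values of $\alpha(x^*)$ over these problems and their solutions is*
$$\Big\{\frac nm\ \Big|\ n,m\in\mathbb N,\ \ 1\le n\le2^{p-1},\ \ n\le m\le2n\Big\}.$$
*Each value is attained with a skew-symmetric $M$.*

**Proof.** The numbers $k$ and $k/(k+1)$ have the same numerator. Since $k\ge1$, Proposition 4.1 and Lemma 4.2 show that $\alpha(x^*)$ lies in the stated set. The value $1$ is attained by $M=0$, $q=0$ and $X=Q$. It remains to show that $\alpha(x^*)=1/(2-\kappa)$ in Example 2.2.

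In that example, $\mathcal R$ consists of the block $y_*$, and all other blocks lie in $\mathcal B$. The multiplier block $\lambda_*(x)$ equals $ce'$ plus a multiple of $(1,1,0)$. Hence $c_*=c$ on $X^*$, and $w_*=0$ on $L$. The direction that changes only $u$, with $\mu=0$, belongs to $L$. So the only support critical at $x^*$ is $I=\{*\}$, $J=\emptyset$.

Every solution with $c>0$ satisfies $|\gamma_\omega|\le c^\omega$ for all $\omega\in W$. Otherwise, take the largest $\omega$ at which $|\gamma_\omega|/c^\omega$ attains its maximum, which exceeds $1$. The inequality $\gamma_\omega^2\le\gamma_{\omega^-}\gamma_{\omega^+}$ forces the same maximum at $\omega^+$, a contradiction.

In particular, $a\le c^\kappa$. A point of $S_\tau$ with $c>0$ therefore satisfies $c\le\tau c^\kappa$. Since $\sigma\le c$, we obtain $\Delta(\tau)\le\tau^{1/(1-\kappa)}$.

Conversely, $x(c)\in S_\tau$ when $c$ is a small constant times $\tau^{1/(1-\kappa)}$. As $c\downarrow0$, the block $y_\omega$ of $x(c)$ has margin of exact order
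$$c^{2\omega-\omega^-}=c^{\omega^+}\ge c,$$
and $a$ has exact order $c^\kappa\ge c$. So $\sigma(x(c))$ has exact order $c$.

Thus $k=1/(1-\kappa)$, and Proposition 4.1 gives $\alpha(x^*)=1/(2-\kappa)$. The example has $1+\lceil\log_2n\rceil$ curved cones, which is at most $p$ when $n\le2^{p-1}$. □

For $p=1,2,3$, the sets in Theorem 4.3 are
$$\{\tfrac12,1\},\qquad\{\tfrac12,\tfrac23,1\},\qquad\{\tfrac12,\tfrac47,\tfrac35,\tfrac23,\tfrac34,\tfrac45,1\}.$$

**Corollary 4.4.** *Assume (H), and let $Q$ have at most $p\ge1$ curved factors. If $A$ has full row rank and (2) holds with some*
$$\alpha>\frac{2^{p-1}}{2^{p-1}+1},$$
*then (2) holds with $\alpha=1$. This threshold is sharp. Without the rank assumption, no threshold below $1$ has this property when $p\ge4$.*

**Proof.** The threshold is the largest element below $1$ of the set in Theorem 4.3. The last claim follows from Theorem 3.4. □

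## 5. Conclusion

For monotone AVIs that satisfy Slater's condition and have a strictly complementary solution, we have determined how far the error bounds of [6] can be improved. Under full row rank, the least number of curved cones needed for an exponent in $[1/2,1)$ with numerator $n$ in lowest terms is exactly $1+\lceil\log_2n\rceil$. Without that assumption, four cones suffice for every $n$.

The comparison also shows a limitation of passing to KKT systems. The KKT system of Example 2.1 is itself a monotone AVI in $(x,\lambda)$ with the constraint $\lambda\in Q$. It satisfies (H), has full row rank and has four curved cones. Its exponents therefore have numerator at most $8$, while the numerator for the original problem can be arbitrarily large.

We have not determined the set of exponents for general $A$ with at most three curved cones. Problems without a strictly complementary solution are also outside the scope of these results.
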